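# Order Preserving Estimation of Restricted Scale Parameters Under Convex Scale Invariant Losses: The Sharp Constants 4/3 and 9/8

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simultaneous estimation of finitely many positive parameters that satisfy a known partial order, under the loss $\sum_i p_iW(a_i/\theta_i)$. For convex functions of the differences $a_i-\theta_i$, a result going back to Katz (1963) says that any estimator can be made to obey the order at no cost in risk. Garg and Misra (2023) state that this remains true for convex functions of the ratios $a_i/\theta_i$. We show that it does not, and we find the exact worst-case cost. An explicit Winsorized isotonic regression makes any estimator order preserving and multiplies its risk by at most $4/3$, simultaneously for all convex $W\ge0$ with $W(1)=0$. A second one achieves $9/8$ for $W(t)=(t-1)^2$. These bounds hold for all models, partial orders and weights, and no method guarantees smaller constants, even for two independent uniform populations. For every convex bowl-shaped $W$ that is finite at zero, we also construct a bivariate scale model with i.i.d. errors in which no order preserving estimator is minimax or dominates the best scale equivariant estimator (BSEE). Finally, for continuously differentiable bowl-shaped $W$, ordering is free of cost in all bivariate scale models if, and only if, $W(e^t)$ is convex.

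**Keywords:** BSEE; Isotonic regression; Minimax estimators; Mixed estimators; Order preserving estimators; Scale invariant loss; Winsorized means.

## 1. Introduction

Let $X$ be an observation whose distribution depends on $\theta=(\theta_1,\dots,\theta_k)\in\Re_{++}^k$, where $\Re_{++}=(0,\infty)$. Let $\preceq$ be a partial order on $\{1,\dots,k\}$, and suppose that $\theta$ is known to lie in
$$\Theta_0=\{\theta\in\Re_{++}^k:\ \theta_i\le\theta_j\text{ whenever }i\preceq j\}.$$
Estimators take values in $\Re_{++}^k$. We call an estimator *order preserving* if it takes values in $\Theta_0$. This property is often required in practice. In a one-way random effects model, for example, the two expected mean squares are ordered, and estimating them in the reverse order amounts to reporting a negative variance component. We ask how much the requirement can cost under the scale invariant loss
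$$L(\theta,a)=\sum_{i=1}^k p_i\,W\!\left(\frac{a_i}{\theta_i}\right),\qquad\theta\in\Theta_0,\ a\in\Re_{++}^k,\tag{1.1}$$
where $p_1,\dots,p_k>0$ are given. The standard choice is the scaled squared error $W(t)=(t-1)^2$.

For many other losses the requirement costs nothing. Katz (1963) showed, for a class of losses that includes squared error, that estimators which reverse the order of two parameters are inadmissible. Isotonic regression never increases a convex loss in the differences $a_i-\theta_i$ (see Barlow et al. (1972)). Chernozhukov et al. (2009) obtained the corresponding property of rearrangement from the inequality of Lorentz (1953) for submodular losses. Under Stein's loss, Sheena and Takemura (1992) proved the inadmissibility of orthogonally invariant covariance estimators that do not preserve the order of the eigenvalues. For improvements in particular scale models, such as ordered normal variances, see Kushary and Cohen (1989), Oono and Shinozaki (2005) and the monograph of van Eeden (2006). The submodularity argument applies to (1.1) when $W(e^t)$ is convex, which is not the case for the scaled squared error.

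The closest work is that of Garg and Misra (2023). For $k=2$ and $\theta_1\le\theta_2$, they replace an estimate $x$ having $x_1>x_2$ by the mixed estimate
$$\Big(\alpha x_1+(1-\alpha)x_2,\ \ x_2+\frac{p_1}{p_2}(1-\alpha)(x_1-x_2)\Big).\tag{1.2}$$
The choice $\alpha=p_1/(p_1+p_2)$ gives the ordinary isotonic regression. Their Theorem 3.1 shows that (1.2) is an improvement under weighted sums of strictly convex losses in $a_i-\theta_i$, whenever $\max\{0,1-p_2/p_1\}\le\alpha<1$. Their Remark 3.1(c) asserts the same for (1.1), with $W$ strictly convex on the real line and $W(1)=0$ its minimum. (They write the argument of $W$ as $a_i/\theta_i-1$ while placing the minimum at $1$. Read literally, this is again a loss of the form (1.1), with $2\theta$ in place of $\theta$.)

In this paper we show that this extension fails for every loss it covers, and that no other way of enforcing the order can restore it. We then determine the best statement that is true. The table gives the exact worst-case factor by which risk is multiplied, the worst case being over models, partial orders, weights and initial estimators.

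| Method of enforcing the order | Worst convex $W\ge0$ with $W(1)=0$ | $W(t)=(t-1)^2$ |
|---|---|---|
| Ordinary isotonic regression | $2$ | $4/3$ |
| Best possible method | $4/3$ | $9/8$ |

To our knowledge, these constants and the estimators attaining the second row are new. The results of Garg and Misra (2023) for location parameters, and for scale parameters under unscaled squared error, are not affected.

Section 2 collects definitions and a known property of generalized isotonic regression. Section 3 constructs the estimators and proves the upper bounds. Section 4 proves the matching lower bounds and exhibits admissible estimators that violate the order. Section 5 gives models in which every order preserving estimator has larger maximum risk than the BSEE, and derives a converse of Katz's result.

## 2. Some Preliminary Definitions and Results

We write $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$ and $t^+=\max\{t,0\}$. Products and quotients of vectors are taken coordinatewise. Each result specifies which of the following assumptions on $W:\Re_{++}\to[0,\infty)$ it needs.

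**Assumption A1.** $W$ is convex and $W(1)=0$.

**Assumption A2.** $W$ is bowl-shaped: it is continuous, strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, with $W(1)=0$.

**Assumption A3.** $W$ satisfies A1 and A2, and $W(0):=\lim_{t\downarrow0}W(t)$ is finite.

The functions $|t-1|^q$, $q\ge1$, satisfy A3. So do all the losses in Remark 3.1(c) of Garg and Misra (2023).

A set $D\subseteq\{1,\dots,k\}$ is a *lower set* if $j\in D$ and $i\preceq j$ imply $i\in D$. An *upper set* is the complement of a lower set.

**Definition 2.1.** A *score* is a continuous non-decreasing function $\psi:\Re_{++}\to\Re$ that is negative on $(0,1)$, zero at $1$, and strictly increasing on $[1,\infty)$. For $x\in\Re_{++}^k$ and a non-empty set $B$ of indices, $M_\psi(B)$ denotes the root $m$ of
$$\sum_{i\in B}p_i\,\psi(x_i/m)=0.$$
The *$\psi$-isotonic regression* $x^\psi$ of $x$ is given by
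$$x^\psi_i=\max_{U\ni i}\ \min_{D\ni i}\ M_\psi(U\cap D),\tag{2.1}$$
where $U$ ranges over upper sets and $D$ over lower sets.

A root exists between $\min_Bx_i$ and $\max_Bx_i$. It is unique, because every term is non-increasing in $m$, and the term with the largest $x_i$ is strictly decreasing for $m\le\max_Bx_i$. It follows that $M_\psi(B)$ and $x^\psi$ are continuous in $x$.

The next result belongs to the theory of Robertson and Wright (1980); see also Jordan et al. (2019). We include a short proof.

**Proposition 2.1.** *Let $\psi$ be a score. Then $x^\psi\in\Theta_0$, and $x^\psi=x$ if $x\in\Theta_0$. Moreover, if $B=\{i:x_i^\psi=m\}$, then for all lower sets $D$ and upper sets $U$,*
$$\sum_{i\in B\cap D}p_i\psi(x_i/m)\ \ge\ 0\ \ge\ \sum_{i\in B\cap U}p_i\psi(x_i/m).\tag{2.2}$$

**Proof.** The function $\Psi(t)=\int_1^t\psi(s)s^{-1}ds$ is positive for $t\ne1$ and tends to infinity at $0$ and at $\infty$. Hence $\sum_ip_i\Psi(x_i/a_i)$ has a minimizer $a$ in $\Theta_0$, and $a=x$ if $x\in\Theta_0$.

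Let $B=\{i:a_i=m\}$. For small $\varepsilon>0$, we remain in $\Theta_0$ if we multiply the coordinates in $B\cap D$ by $e^{-\varepsilon}$, or those in $B\cap U$ by $e^{\varepsilon}$. Differentiating at $\varepsilon=0$ gives (2.2) for $a$.

It remains to show that $a=x^\psi$. Fix $i$, and put $U_0=\{j:a_j\ge a_i\}$ and $D_0=\{j:a_j\le a_i\}$. For a lower set $D\ni i$, summing (2.2) over the level sets in $U_0$ gives
$$\sum_{j\in U_0\cap D}p_j\psi(x_j/a_i)\ge\sum_{j\in U_0\cap D}p_j\psi(x_j/a_j)\ge0 .$$
Thus $M_\psi(U_0\cap D)\ge a_i$. In the same way, $M_\psi(U\cap D_0)\le a_i$ for every upper set $U\ni i$. Therefore the right side of (2.1) equals $a_i$. ∎

## 3. A General Result on the Risk of Winsorized Isotonic Regression Estimators

Consider the scores
$$\psi_0(t)=t-1,\qquad\psi_1(t)=\max\Big\{1-\frac1t,\,-\frac13\Big\},\qquad\psi_2(t)=\max\Big\{t-1,\,-\frac13\Big\}.$$
The first gives the ordinary isotonic regression. The other two are truncated on one side, in the spirit of Huber (1964). Under $\psi_1$, the pooled value $m$ is the weighted harmonic mean of the numbers $\max\{x_i,3m/4\}$. Under $\psi_2$, it is the weighted arithmetic mean of the numbers $\max\{x_i,2m/3\}$.

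The truncation has a simple purpose. When $W(0)$ is finite, raising a gross underestimate reduces its loss very little. Such an estimate should therefore have only limited power to pull the other estimates down.

The following lemma reduces a comparison of losses, for all partial orders and weights, to an inequality in two real variables.

**Lemma 3.1.** *Let $\psi$ be a score and let $C>0$. Suppose that there is a non-decreasing function $h:\Re_{++}\to\Re$ such that*
$$C\,W(tu)-W(u)\ \ge\ \psi(t)\,h(u)\qquad\text{for all }t,u>0.\tag{3.1}$$
*Then $L(\theta,x^\psi)\le C\,L(\theta,x)$ for all $x\in\Re_{++}^k$ and $\theta\in\Theta_0$.*

**Proof.** Fix a level set $B=\{i:x^\psi_i=m\}$, and put $g_i=h(m/\theta_i)$ for $i=1,\dots,k$. Since $\theta\in\Theta_0$, each set $\{i:g_i>s\}$ is a lower set. So $g$ is a constant plus a non-negative combination of indicators of lower sets.

Taking $D=U=\{1,\dots,k\}$ in (2.2) shows that $\sum_Bp_i\psi(x_i/m)=0$. The first inequality in (2.2) then yields $\sum_Bp_i\psi(x_i/m)g_i\ge0$. Applying (3.1) with $t=x_i/m$ and $u=m/\theta_i$, we get
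$$\sum_{i\in B}p_i\big[C\,W(x_i/\theta_i)-W(m/\theta_i)\big]\ \ge\ \sum_{i\in B}p_i\psi(x_i/m)\,g_i\ \ge\ 0 .$$
Summing over the level sets completes the proof. ∎

**Lemma 3.2.** *For each of $W_-(t)=(1-t)^+$ and $W_+(t)=(t-1)^+$, the hypothesis of Lemma 3.1 holds with* **(a)** *$\psi=\psi_1$ and $C=4/3$;* **(b)** *$\psi=\psi_0$ and $C=2$.*

**Proof.** **(a)** For $W_-$, let $h(u)=-1$ if $u<1$ and $h(u)=0$ otherwise. For $u\ge1$, (3.1) is immediate. For $u<1$ it reads
$$u+\tfrac43(1-tu)^+\ge\min\{1/t,\ 4/3\}.$$
If $tu\ge1$, the left side is at least $1/t$. If $tu<1$, it is the convex combination of $1/t$ and $4/3$ with weights $tu$ and $1-tu$.

For $W_+$, let $h(u)=3u-5/3$ if $u>1$ and $h(u)=0$ otherwise. For $u\le1$, (3.1) is immediate, so let $u>1$. If $t\le3/4$, the left side of (3.1) is at least $1-u\ge-h(u)/3$, as required. If $t\ge3/4$, then (3.1) follows from the identity
$$\frac43(tu-1)-(u-1)-\Big(1-\frac1t\Big)\Big(3u-\frac53\Big)=\frac{4(t-1)^2+(u-1)(2t-3)^2}{3t}.$$

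**(b)** For $W_-$, use the same $h$ as in (a). For $u<1$, (3.1) reads $t+u+2(1-tu)^+\ge2$. This holds because $t+u\ge2\sqrt{tu}\ge2\min\{tu,1\}$.

For $W_+$, let $h(u)=u$ if $u>1$ and $h(u)=0$ otherwise. For $u>1$, the left side of (3.1) is at least $(tu-1)-(u-1)=(t-1)u$. The remaining cases are immediate. ∎

**Lemma 3.3.** *For $W(t)=(t-1)^2$, the hypothesis of Lemma 3.1 holds with* **(a)** *$\psi=\psi_2$ and $C=9/8$;* **(b)** *$\psi=\psi_0$ and $C=4/3$.*

**Proof.** **(a)** Take the non-decreasing function
$$h(u)=\begin{cases}-3/8,&u\le1/2,\\ \tfrac32u(u-1),&1/2\le u\le1,\\ 3u(u-1),&u\ge1.\end{cases}$$
First let $t\ge2/3$, so that $\psi_2(t)=t-1$. Expanding gives
$$9(tu-1)^2-8(u-1)^2-8(t-1)h(u)=\begin{cases}(1+2u-3tu)^2+3(t-1)(1-2u)^2,&u\le1/2,\\ (1+2u-3tu)^2,&1/2\le u\le1,\\ (1-4u+3tu)^2,&u\ge1.\end{cases}$$
The sign is in doubt only when $u\le1/2$ and $t<1$. In that case $1+2u-3tu\ge1-2u\ge0$ and $3(t-1)\ge-1$, so the expression is non-negative.

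Now let $t<2/3$, so that $\psi_2(t)=\psi_2(2/3)=-1/3$. If $u\le1$, then $(tu-1)^2\ge(\frac23u-1)^2$, and (3.1) follows from the case $t=2/3$. If $u>1$, the left side of (3.1) is at least $-(u-1)^2\ge-u(u-1)=-h(u)/3$.

**(b)** Let $h(u)=-1/3$ for $u\le1/2$ and $h(u)=\frac43u(u-1)$ for $u\ge1/2$. Then
$$4(tu-1)^2-3(u-1)^2-3(t-1)h(u)=(1+u-2tu)^2+(t-1)\big[(1-2u)^+\big]^2 .$$
Again only the case $u\le1/2$, $t<1$ needs checking. There $1+u-2tu\ge1-2u\ge0$ and $t-1\ge-1$. ∎

We can now state the main result of this section. For an estimator $\delta$, let $\delta^\psi(X)$ be the $\psi$-isotonic regression of $\delta(X)$. By Proposition 2.1, $\delta^\psi$ is order preserving, and it agrees with $\delta$ whenever $\delta(X)\in\Theta_0$.

**Theorem 3.1.** *The following hold for every model, partial order, choice of weights, estimator $\delta$ and $\theta\in\Theta_0$.*

**(a)** *If $W$ satisfies A1, then $R(\theta,\delta^{\psi_1})\le\frac43R(\theta,\delta)$.*

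**(b)** *If $W(t)=(t-1)^2$, then $R(\theta,\delta^{\psi_2})\le\frac98R(\theta,\delta)$.*

**(c)** *For the ordinary isotonic regression $\delta^{\psi_0}$, the bounds in (a) and (b) hold with the constants $2$ and $4/3$, respectively.*

*The same inequalities hold for the losses at every value of $X$.*

**Proof.** The statements for $W(t)=(t-1)^2$ follow from Lemmas 3.1 and 3.3.

Under A1, we have the classical representation
$$W(t)=\int_{(0,1]}s\,W_-(t/s)\,\mu_-(ds)+\int_{[1,\infty)}s\,W_+(t/s)\,\mu_+(ds).$$
Here $\mu_-$ and $\mu_+$ are non-negative measures. Away from $1$ they agree with the second derivative measure of $W$, and at $1$ they have masses $-W'(1-)$ and $W'(1+)$. For every $s>0$ we have $s\theta\in\Theta_0$. Apply Lemmas 3.1 and 3.2 to $W_-$ and $W_+$ at the point $s\theta$, multiply by $s$, and integrate. This gives the remaining inequalities for the losses. Taking expectations gives those for the risks. ∎

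**Remark 3.1.** The estimator in (a) does not depend on $W$. The theorem also shows that restricting attention to order preserving estimators multiplies any Bayes or minimax risk by at most $4/3$ under A1, and by at most $9/8$ under the scaled squared error.

### 3.1. Applications

**Example 3.1.1.** Let $k=2$, $\theta_1\le\theta_2$ and $p_1=p_2$. When $\delta_1>\delta_2$, both coordinates are replaced by a common value. For $\delta^{\psi_1}$ and $\delta^{\psi_2}$ this value is, respectively,
$$\max\Big\{\frac{2\delta_1\delta_2}{\delta_1+\delta_2},\ \frac23\delta_1\Big\}\qquad\text{and}\qquad\max\Big\{\frac{\delta_1+\delta_2}{2},\ \frac34\delta_1\Big\}.$$
Thus the factor $9/8$ is achieved by the usual averaging, modified so that $\delta_1$ is never lowered by more than a quarter.

## 4. Lower Bounds for Order Preserving Estimators Under Convex Scale Invariant Losses

From now on $k=2$ and $\Theta_0=\{\theta\in\Re_{++}^2:\theta_1\le\theta_2\}$. A *bivariate scale model* is one in which $X=(\theta_1Z_1,\theta_2Z_2)$ and the error vector $(Z_1,Z_2)$ has a known Lebesgue density on $\Re_{++}^2$. We write $f_\theta$ for the density of $X$.

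The constants $4/3$ and $9/8$ are already optimal in the model of Example 5.1.2 of Garg and Misra (2023), which includes two independent uniform populations.

**Theorem 4.1.** *Let $Z_1$ and $Z_2$ be independent, with densities $\alpha_iz^{\alpha_i-1}$ on $(0,1)$, where $\alpha_1,\alpha_2>0$. Let $p_1=p_2$. Suppose that either $W(t)=|t-1|$ and $c<4/3$, or $W(t)=(t-1)^2$ and $c<9/8$. Then there is a Bayes estimator $\delta$, for a prior on two points of $\Theta_0$, such that every order preserving estimator $\delta'$ satisfies*
$$R(\theta,\delta')>c\,R(\theta,\delta)$$
*at one of these two points.*

**Proof.** Take $p_1=p_2=1$ and write $W(t)=|t-1|^q$. For $0<\varepsilon<1$, let $\theta^1=(1,1/\varepsilon)$ and $\theta^2=(\varepsilon,\varepsilon)$. Define
$$F_\varepsilon(a)=L(\theta^1,a)+\tfrac12\varepsilon^qL(\theta^2,a)=|a_1-1|^q+|\varepsilon a_2-1|^q+\tfrac12|a_1-\varepsilon|^q+\tfrac12|a_2-\varepsilon|^q .$$
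We have $F_\varepsilon(\theta^2)\le2$, while $F_\varepsilon>2$ outside $(0,5]^2$. On this square, $F_\varepsilon$ converges uniformly, as $\varepsilon\to0$, to
$$F_0(a)=|a_1-1|^q+1+\tfrac12(a_1^q+a_2^q).$$
Hence the infima of $F_\varepsilon$ over $\Theta_0$ and over $\Re_{++}^2$ converge to those of $F_0$.

Over $\Theta_0$, the infimum of $F_0$ is $F_0(\frac12,\frac12)=1+2^{1-q}$. Over $\Re_{++}^2$, it is $F_0(1,0)=3/2$ for $q=1$ and $F_0(\frac23,0)=4/3$ for $q=2$. The ratios of the two infima are $4/3$ and $9/8$. We may therefore fix $\varepsilon$ so that
$$\inf_{a\in\Theta_0}F_\varepsilon(a)>c\,F_\varepsilon(x),\tag{4.1}$$
where $x\in[\varepsilon,1/\varepsilon]^2$ minimizes $F_\varepsilon$ over $\Re_{++}^2$.

Under $\theta^2$, the observation lies in $G=(0,\varepsilon)^2$. On $G$ we have $f_{\theta^1}=rf_{\theta^2}$ for a constant $r>0$. So every estimator $\delta'$ satisfies
$$r^{-1}R(\theta^1,\delta')+\tfrac12\varepsilon^qR(\theta^2,\delta')\ \ge\ E_{\theta^2}F_\varepsilon(\delta'(X)).\tag{4.2}$$
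Let $\delta=x$ on $G$ and $\delta=\theta^1$ elsewhere. For this estimator the left side of (4.2) equals $F_\varepsilon(x)$. Hence $\delta$ is Bayes for the prior with masses proportional to $r^{-1}$ and $\varepsilon^q/2$. For an order preserving $\delta'$, (4.1) shows that the left side of (4.2) exceeds $cF_\varepsilon(x)$. The assertion follows. ∎

**Remark 4.1. (a)** Strict convexity does not lower the constant $4/3$. For $W(t)=|t-1|^q$ with $q>1$, the same proof applies to every $c<\frac23(1+2^{1-q})$, and this bound tends to $4/3$ as $q\downarrow1$.

**(b)** Assume A3, and let $x=(1,\eta)$ and $\theta=(\theta_1,1/\eta)$. For $0\le\alpha<1$, the loss of the mixed estimate (1.2), divided by that of $x$, converges as $\eta\to0$ to
$$\frac{p_1W(\alpha/\theta_1)+p_2W(0)}{p_1W(1/\theta_1)+p_2W(0)} .$$
This exceeds $1$ when $\theta_1=1$, so each of these mixed estimates can increase the loss.

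Now take $\alpha=p_1/(p_1+p_2)$. For $W(t)=|t-1|$ and $\theta_1=1$, the limit is $1+\alpha$, which approaches $2$ as $p_2/p_1\to0$. For $W(t)=(t-1)^2$, $(p_1,p_2)=(2,1)$ and $\theta_1=4/3$, it equals $4/3$. Taking $\delta\equiv x$ shows that the constants in Theorem 3.1(c) are also exact.

The next lemma treats an arbitrary loss satisfying A3. For $x\notin\Theta_0$, points $\theta^1,\dots,\theta^n\in\Theta_0$ and numbers $w_1,\dots,w_n>0$, put
$$\Delta=\inf_{a\in\Theta_0}\sum_{j=1}^nw_j\big[L(\theta^j,a)-L(\theta^j,x)\big].\tag{4.3}$$

**Lemma 4.1.** *Assume A3, and let $x=(2,1)$, $\theta^1=(1,1)$ and $\theta^2=(2,1/\eta)$. There exist $\eta\in(0,1/4]$ and $w_1,w_2>0$ for which $\Delta>0$.*

**Proof.** Let $\overline\Theta_0=\{a:0\le a_1\le a_2\}$. The inequalities $L(\theta^j,a)\le L(\theta^j,x)$, $j=1,2$, read
$$p_1W(a_1)+p_2W(a_2)\le p_1W(2),\qquad p_1W(a_1/2)+p_2W(\eta a_2)\le p_2W(\eta).$$
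Suppose that they have common solutions in $\overline\Theta_0$ along a sequence $\eta\to0$. Since $W(t)\to\infty$ as $t\to\infty$, the first inequality keeps these solutions bounded. Let $a$ be a limit point. As $W(0)$ is finite, the second inequality gives $W(a_1/2)=0$, so $a_2\ge a_1=2$. The first then gives $(p_1+p_2)W(2)\le p_1W(2)$, which is impossible.

Fix $\eta\le1/4$ for which there is no common solution. The set
$$\mathcal S=\{(s_1,s_2):\ \text{for some }a\in\overline\Theta_0,\ s_j\ge L(\theta^j,a)\text{ for }j=1,2\}$$
is convex. It is closed, because the sublevel sets of $L(\theta^1,\cdot)$ in $\overline\Theta_0$ are compact. It does not contain $(L(\theta^1,x),L(\theta^2,x))$, so there are $w_1,w_2$ with
$$\inf_{s\in\mathcal S}(w_1s_1+w_2s_2)>w_1L(\theta^1,x)+w_2L(\theta^2,x).$$
Both coefficients are non-negative, since $\mathcal S$ is closed under increasing either coordinate. As $\mathcal S\subseteq[0,\infty)^2$, the strict inequality survives a small increase of both coefficients. ∎

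**Theorem 4.2.** *Suppose that $W$ satisfies A3 and is strictly convex. In every bivariate scale model whose density is positive on $\Re_{++}^2$, there is a proper Bayes estimator $\delta$, admissible on $\Theta_0$, such that $P_\theta[\delta_1(X)>\delta_2(X)]>0$ for all $\theta\in\Theta_0$.*

**Proof.** Take the configuration of Lemma 4.1. For some $r>1$, $\Delta$ remains positive when $w_2$ is replaced by any number in $[w_2,rw_2]$. For some integer $N$, the set $G=\{r^N\le f_{\theta^2}/f_{\theta^1}\le r^{N+1}\}$ has positive Lebesgue measure.

Give $\theta^1$ and $\theta^2$ prior masses proportional to $w_1$ and $w_2r^{-N}$. By strict convexity, the posterior expected loss has a unique minimizer $\delta(X)$, and it lies in $[1,2]\times[1,1/\eta]$. For $X\in G$, the action $x$ has smaller posterior expected loss than every action in $\Theta_0$. Hence $\delta(X)\notin\Theta_0$ on $G$.

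The Bayes risk is finite and the Bayes estimator is unique up to Lebesgue null sets. Since every $P_\theta$ is equivalent to Lebesgue measure on $\Re_{++}^2$, $\delta$ is admissible and $P_\theta(G)>0$. ∎

## 5. Non-minimaxity of Order Preserving Estimators and a Converse of Katz's Result

The estimators of Section 4 come from specially chosen priors. One might still hope that the usual estimator can always be ordered without harm. A BSEE is an estimator $(c_1X_1,c_2X_2)$ in which $c_i$ minimizes $EW(cZ_i)$. Its risk is a constant, which we denote by $R_0$. We construct models in which
$$\inf_{\delta\ \text{order preserving}}\ \ \sup_{\theta\in\Theta_0}R(\theta,\delta)\ >\ R_0 .\tag{5.1}$$
In such a model no order preserving estimator dominates the BSEE, and none is minimax on $\Theta_0$ among all estimators.

The idea is to make the observation nearly exact most of the time. An estimator with small maximum risk must then leave ordered observations almost unchanged. As a result it cannot recover elsewhere what it loses at one unordered observation $x$.

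Let $\mathbf 1=(1,1)$, and let $S$ be a finite subset of $\Re_{++}^2\setminus\{\mathbf1\}$. For small $\varepsilon>0$, let $Q_\varepsilon$ be a probability distribution on $S\cup\{\mathbf1\}$ such that
$$Q_\varepsilon\{z\}/\varepsilon\to\nu(z)\in[0,\infty)\quad\text{as }\varepsilon\to0,\qquad z\in S.$$
Let $x$, $\theta^j$, $w_j$ and $\Delta$ be as in (4.3). Suppose that $x/\theta^j\in S$ and $\nu_j:=\nu(x/\theta^j)>0$ for every $j$. The contribution of unordered observations other than $x$ is measured by
$$\ell_j=\sum_{z\in S:\ \theta^jz\,\notin\,\Theta_0\cup\{x\}}\nu(z)\,L(\mathbf1,z).$$

**Lemma 5.1.** *Assume A2, and suppose that*
$$\sum_{j=1}^n\frac{w_j\ell_j}{\nu_j}<\Delta.\tag{5.2}$$
*Let $Z=(Y_1T_1,Y_2T_2)$, where $Y\sim Q_\varepsilon$, and $T_1,T_2$ are i.i.d. uniform on $(1-\tau,1+\tau)$ and independent of $Y$. Then, for suitable $\varepsilon>0$ and $\tau\in(0,1)$, a BSEE exists and (5.1) holds.*

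**Proof.** First consider the discrete model in which $\theta Y$ is observed. Let $m_\varepsilon$ be the infimum of the maximum risk on $\Theta_0$, taken over all randomized order preserving rules. Put $\rho=\sum_{z\in S}\nu(z)L(\mathbf1,z)$. We claim that
$$\liminf_{\varepsilon\to0}\ m_\varepsilon/\varepsilon>\rho.\tag{5.3}$$

Suppose not. Then, along a sequence $\varepsilon\to0$, there are such rules with maximum risk at most $(\rho+o(1))\varepsilon$. Let $A_\varepsilon(y)\in\Theta_0$ be the random action taken on observing $y$. For $y\in\Theta_0$, the risk bound at $\theta=y$ gives
$$Q_\varepsilon\{\mathbf1\}\,EL(y,A_\varepsilon(y))=O(\varepsilon).$$
By A2, $A_\varepsilon(y)\to y$ in probability. Fatou's lemma therefore gives
$$\liminf EL\big(\theta^j,A_\varepsilon(\theta^jz)\big)\ge L(\mathbf1,z)\qquad\text{whenever }\theta^jz\in\Theta_0 .$$
So the points $z\in S$ with $\theta^jz\in\Theta_0$ contribute at least
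$$\varepsilon\big[\rho-\ell_j-\nu_jL(\theta^j,x)-o(1)\big]$$
to the risk at $\theta^j$. The point $z=x/\theta^j$ contributes $\varepsilon(\nu_j+o(1))\,EL(\theta^j,A_\varepsilon(x))$. All other contributions are non-negative. Comparing with the bound $(\rho+o(1))\varepsilon$, we get
$$\limsup EL(\theta^j,A_\varepsilon(x))\le L(\theta^j,x)+\ell_j/\nu_j,\qquad j=1,\dots,n.$$
Multiply by $w_j$ and add. Since $A_\varepsilon(x)\in\Theta_0$, this gives $\Delta\le\sum_jw_j\ell_j/\nu_j$, contrary to (5.2). This proves (5.3).

As $EL(\mathbf1,Y)=(\rho+o(1))\varepsilon$, we can fix $\varepsilon$ with $EL(\mathbf1,Y)<m_\varepsilon$. By continuity of $W$, we can then fix $\tau$ with $EL(\mathbf1,Z)<m_\varepsilon$. An order preserving estimator based on $X=\theta Z$ is a randomized order preserving rule based on $\theta Y$. Its maximum risk is therefore at least $m_\varepsilon$.

Finally, $Z_i$ takes values in a compact subset of $\Re_{++}$. Hence $EW(cZ_i)$ is continuous in $c$, decreasing for small $c$ and increasing for large $c$. Thus a BSEE exists, and $R_0\le EL(\mathbf1,Z)<m_\varepsilon$. ∎

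**Theorem 5.1.** *Suppose that $W$ satisfies A3, and let $p_1,p_2>0$ be arbitrary. There is a bivariate scale model with independent and identically distributed errors $Z_1,Z_2$ in which (5.1) holds.*

**Proof.** Take $x=(2,1)$, $\theta^1=(1,1)$, $\theta^2=(2,1/\eta)$ and $w_1,w_2$ from Lemma 4.1. For $\kappa>0$, let $Y_1,Y_2$ be i.i.d., taking the values $1$, $2$ and $\eta$ with probabilities $1-(1+\kappa)\varepsilon$, $\varepsilon$ and $\kappa\varepsilon$. Then
$$\nu(2,1)=\nu(1,2)=1,\qquad\nu(\eta,1)=\nu(1,\eta)=\kappa,$$
and $\nu$ vanishes at the other points of $S$. Since $x/\theta^1=(2,1)$ and $x/\theta^2=(1,\eta)$, we have $\nu_1=1$ and $\nu_2=\kappa$.

Under $\theta^1$, the only unordered observation other than $x$ produced by these four points is $(1,\eta)$. So $\ell_1=\kappa p_2W(\eta)$. Under $\theta^2$, they produce $(4,1/\eta)$, $(2,2/\eta)$, $(2\eta,1/\eta)$ and $x$. The first three lie in $\Theta_0$ because $\eta\le1/4$, so $\ell_2=0$.

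Condition (5.2) thus becomes $w_1\kappa p_2W(\eta)<\Delta$, which holds for small $\kappa$. Lemma 5.1 applies, and the errors $Y_1T_1$ and $Y_2T_2$ are i.i.d. ∎

The same lemma identifies the smooth bowl-shaped losses for which ordering is always free of cost. Convexity of $W$ itself is not assumed here.

**Theorem 5.2.** *Suppose that $W$ satisfies A2 and is continuously differentiable, and fix $p_1,p_2>0$. The following are equivalent.*

**(i)** *The function $V(t)=W(e^t)$ is convex on $\Re$.*

**(ii)** *In every bivariate scale model, for each estimator there is an order preserving estimator whose risk is nowhere larger on $\Theta_0$.*

**(iii)** *In every bivariate scale model that has a BSEE, some order preserving estimator has risk at most $R_0$ throughout $\Theta_0$.*

*If (i) fails, then (5.1) holds in some bivariate scale model.*

**Proof.** That (i) implies (ii) is the classical result on the logarithmic scale. It also follows from Lemma 3.1 with $\psi=\log$, $C=1$ and $h(u)=V'(\log u)$. Clearly (ii) implies (iii). It remains to prove the last assertion.

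Suppose that $V$ is not convex. We describe all points by the logarithms of their coordinates. The loss is then $\sum_ip_iV(a_i-\theta_i)$, and errors are added to parameters.

Choose $s>t$ and $v\ne0$ with $V'(s)<v<V'(t)$. Since $V'$ takes both signs, there are $r\in\Re$ and $w>0$ with $wV'(r)=-v$. Put
$$G_1(a)=V(a+s)+wV(a+r),\qquad G_2(a)=V(a+t)+wV(a+r-\gamma).$$
For a sufficiently small $\gamma\in(0,s-t)$, we have $G_1'(0)<0<G_2'(0)$. Choose $\beta>0$ such that $G_1'<0<G_2'$ on $[-\beta,\beta]$ and $2\beta<\min\{\gamma,\,s-t-\gamma\}$. Then choose $K$ such that
$$K\min\{V(-\beta),V(\beta)\}>\max\{G_1(0),G_2(0)\}.$$

Consider the ordered points
$$\theta^1=(0,0),\qquad\theta^2=(-r,-r+\gamma),\qquad\theta^3=(-s,-t),$$
with $(w_1,w_2,w_3)=(K,w,1)$. Then
$$\sum_jw_jL(\theta^j,a)=p_1F_1(a_1)+p_2F_2(a_2),\qquad F_i=KV+G_i .$$
Outside $(-\beta,\beta)$, each $F_i$ exceeds $F_i(0)$ by at least a fixed positive amount. Also, $F_1'<0$ on $[-\beta,0]$ and $F_2'>0$ on $[0,\beta]$. Hence both functions attain their minima, all minimizers of $F_1$ lie in $(0,\beta)$, and all minimizers of $F_2$ lie in $(-\beta,0)$.

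Let $x_i$ minimize $F_i$, and put $d=x_1-x_2\in(0,2\beta)$. No point of the compact set $\{-\beta\le a_1\le a_2\le\beta\}$ minimizes $p_1F_1+p_2F_2$. Together with the margin outside $(-\beta,\beta)$, this gives $\Delta>0$.

The gaps $\lambda_j=\theta^j_2-\theta^j_1$ are $0$, $\gamma$ and $s-t$, and consecutive gaps differ by more than $d$. The points $z^j=x-\theta^j$ are distinct and non-zero. For $0<\kappa<1$, let $Q_\varepsilon$ put mass $\varepsilon\kappa^j$ at $z^j$ and the remaining mass at the origin. Then $\nu_j=\kappa^j$.

For $i<j$, the observation $\theta^j+z^i$ has gap $\lambda_j-\lambda_i-d>0$, so it is ordered. Only the points $z^i$ with $i>j$ can therefore contribute to $\ell_j$, and $\ell_j/\nu_j=O(\kappa)$. Thus (5.2) holds for small $\kappa$, and Lemma 5.1 gives (5.1). ∎

**Remark 5.1. (a)** Taking logarithms turns Theorem 5.2 into a result for bivariate location models under the loss $\sum_ip_iV(a_i-\theta_i)$. It shows that Theorem 3.1 of Garg and Misra (2023) cannot be extended to any non-convex, continuously differentiable, bowl-shaped $V$. This is so even if one only seeks to match the best location equivariant estimator, and allows every order preserving estimator as a competitor.

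**(b)** The error densities constructed here are multimodal, and the margin in (5.1) may be small. Under the scaled squared error, Theorems 3.1 and 5.1 show that the supremum, over bivariate scale models, of the ratio of the two sides of (5.1) lies in $(1,9/8]$. We have not determined this supremum. The sharpness in Theorem 4.1 concerns arbitrary initial estimators and Bayes risks.

### 5.1. Applications

**Example 5.1.1.** Let $W(t)=(t-1)^2$ and $p_1=p_2=1$. In Theorem 5.1 one may take $\eta=0.01$, $(w_1,w_2)=(1,16)$ and $\kappa=0.1$. To see this, put $b_i=a_i-1$. Dropping the term $16\eta^2b_2^2$ bounds the sum in (4.3) from below by
$$b_1^2+4(b_1-1)^2+b_2^2-0.3168\,b_2-1 .$$
The unrestricted minimizer of this convex function has $b_1>b_2$. Its minimum over $b_1\le b_2$ is therefore attained at $b_1=b_2$, and
$$\Delta\ge3-\frac{(8.3168)^2}{24}>0.1>\kappa W(\eta).$$
For this loss, the proof of Lemma 5.1 also works with $\log T_i\sim N(0,\tau^2)$. So (5.1) holds for i.i.d. errors whose law is a mixture of three lognormal distributions, with medians $0.01$, $1$ and $2$.

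**Example 5.1.2.** The entropy loss $W(t)=t-\log t-1$ and the loss $W(t)=(\log t)^2$ satisfy condition (i) of Theorem 5.2, so ordering is free of cost under them. The location losses $V(t)=1-e^{-t^2}$ and $V(t)=\log(1+t^2)$ are not convex. For each of them there is a bivariate location model in which no order preserving estimator is minimax.
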